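# The Communication Cost of Learning Log-Linear Models from a Distributed Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ observations arrive at $k$ sites, a coordinator can follow the maximum likelihood estimate (MLE) of a Bayesian network, to relative error $\epsilon$, with a number of messages logarithmic in $m$. We determine the corresponding cost for every discrete log-linear model, including every discrete Markov random field.

Each model has a rational exponent $\rho\ge1$. Up to constants depending on the model, the optimal randomized cost is $\Lambda\log(2m/\Lambda)$ if $\rho=1$ and $\Lambda^{1/\rho}m^{1-1/\rho}$ otherwise. Here $\Lambda=\sqrt k/\epsilon\le m$, $k\le1/\epsilon^2$, and $\epsilon$ is sufficiently small. A Markov random field has logarithmic cost if its graph is chordal, and cost $\Omega(\sqrt m)$ if it is not. For i.i.d. observations, with $k$ and a small $\epsilon$ fixed, one protocol is optimal up to polylogarithmic factors for every source. Finally, for some Ising models on $n$ variables and all $m\le2^{n/17}$, maintaining even the MLE classifier takes $\Omega(nm)$ bits, which is the cost of forwarding all the data.

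## 1 Introduction

Training data is often produced continuously in many places, and a model of it has to be kept current at one place. Forwarding every observation does this at a cost linear in the length of the stream. Zhang, Tirthapura and Cormode [1] showed that a logarithmic number of messages suffices for a Bayesian network of known structure. The MLE of such a network is a product of ratios of counts, so it is enough to know each count to small relative error.

Markov random fields, the other main family of graphical models, generally have no such formula. They belong to the class of log-linear models, whose MLE is the solution of a system of polynomial equations. We ask whether the exponential saving survives without the formula, and what the cost is when it does not.

The key quantity is the *effective count* of an observation, whose reciprocal measures how far one more copy of it moves the fitted model. The effective count can remain bounded while polynomially many copies arrive. A single exponent, given by finitely many linear programs, describes the largest possible gap between the two counts.

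**Contributions.** In the first three items the model is fixed, hidden constants depend on it, and lower bounds require $\epsilon$ to be below a constant depending on it.

- We find the worst-case number of messages for every log-linear model, up to a constant factor, jointly in $m$, $k$ and $\epsilon$ (Theorem 1). It is $\Lambda\log(2m/\Lambda)$ or $\Lambda^{1/\rho}m^{1-1/\rho}$ for $m\ge\Lambda$. For randomized protocols with $k\le1/\epsilon^2$ we have $\Lambda=\sqrt k/\epsilon$, and for deterministic protocols $\Lambda=k/\epsilon$.
- On i.i.d. observations from a distribution in the model, the same protocol has logarithmic expected cost (Theorem 2). For fixed $k$ and $\epsilon$, a second protocol is within $O(\log^3m)$ of optimal on *each* i.i.d. source, without knowing the source (Theorem 3).
- Among hierarchical models, exactly the decomposable ones have logarithmic worst-case cost. Every other one needs $\Omega(m^{1-1/J})$ messages if each variable takes at least $J\ge2$ values (Theorem 4). For fixed $k$ and $\epsilon$, the binary four-cycle costs $\Theta(\sqrt m)$ in the worst case and $m^{1/4}$, up to logarithms, on the worst i.i.d. source (Theorem 5).
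- For certain Ising models and streams of up to exponential length, forwarding the stream is optimal up to an absolute constant, even for classification (Theorem 6).

## 2 Prior and Related Work

The closest work is [1], from which we take the problem and the notions of approximation. It treats Bayesian networks, optimizes the dependence on the number of variables, and proves no lower bounds. We do not improve that dependence.

In distributed monitoring [2], a single count costs about $(k/\epsilon)\log m$ messages deterministically [3, 4] and $(\sqrt k/\epsilon)\log m$ with randomization [5]. Our first protocol uses counters with random thresholds and periodic synchronization, as in [6]; see also [7]. The analysis of one round in our worst-case lower bound adapts the arguments of [4, 5]. Our second protocol uses local safe regions [8] around a linear prediction [9]. Square-root costs for non-monotone counters on random input appear in [10], and stream-dependent cost measures appear in [11].

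The geometry of the MLE in log-linear models is developed in [12, 13, 14]. Straszak and Vishnoi [15] prove that maximum entropy distributions are stable in total variation. That guarantee does not control relative errors, or probabilities conditioned on evidence that the model finds unlikely. Boniface, Devriendt and Hoşten [16] study the orders of magnitude of likelihood critical points, using matroid max–min expressions related to our effective counts. The uniform bound on weighted projections in Lemma 4(i) is due to Stewart [17] and Todd [18].

## 3 Preliminaries

**Log-Linear Models.** Let $\mathcal X$ be a set of $N$ cells. Each cell $x$ has a feature vector $a_x\in\mathbb Z^D$, and these vectors span $\mathbb R^D$, with $D\ge2$. Let $\mathcal L$ be the space of functions $x\mapsto\langle\theta,a_x\rangle$, and assume it contains the constants. The model $\mathcal M$ is the closure of the set of distributions proportional to $e^h$, $h\in\mathcal L$.

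A *table* is a vector $u\in\mathbb R_{\ge0}^{\mathcal X}$. Write $|u|=\sum_xu(x)$ and $Au=\sum_xu(x)a_x$. For $S\subseteq\mathcal X$ define

- $\operatorname{span}(S)$, the common zeros of all $h\in\mathcal L$ that vanish on $S$;
- $\operatorname{face}(S)$, the common zeros of all *nonnegative* $h\in\mathcal L$ that vanish on $S$.

Thus $y\in\operatorname{span}(S)$ means that $a_y$ is a linear combination of the $a_x$, $x\in S$. By Farkas' lemma, $y\in\operatorname{face}(S)$ if and only if there are tables $w,w'$ with
$$Aw=Aw',\qquad \operatorname{supp}w\subseteq S,\qquad w'(y)>0.\tag{1}$$
A set $F$ is *facial* if $\operatorname{face}(F)=F$.

**Lemma 1** (see [12, 13, 14]). *For each table $u$, exactly one nonnegative multiple $\hat u$ of a member of $\mathcal M$ satisfies $A\hat u=Au$. For $u\neq0$ the MLE is $\hat P_u=\hat u/|u|$. The map $u\mapsto\hat u$ is continuous and homogeneous of degree one. The support of $\hat u$ is $\operatorname{face}(\operatorname{supp}u)$, and there $\ln\hat u$ agrees with a member of $\mathcal L$.*

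Since there are finitely many subsets of cells, we can fix $K\ge1$ with two properties.

1. Any expansion of an $a_y$ in linearly independent feature vectors has coefficients of $\ell_1$ norm at most $K$.
2. If $y\notin\operatorname{span}(S)$, some $h_{S,y}\in\mathcal L$ vanishes on $S$, equals $1$ at $y$, and has $\|h_{S,y}\|_1\le K$ and $\|h_{S,y}\|_2^2\le K$. It is nonnegative if $y\notin\operatorname{face}(S)$.

Put $\gamma=1/(8NK^2)$. Except in Section 6.3, hidden constants may depend on the model.

**Distributed Monitoring.** Observations $y_1,\dots,y_m\in\mathcal X$ arrive one at a time, each at one of $k$ sites. Let $u_t$ be the table of the first $t$. Messages are instantaneous, and each passes between the coordinator and one site. A party acts only on receiving an observation or a message, and there is no shared clock. The stream is independent of the protocol's coins. Local computation is free.

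**Our Objective.** Following [1], we ask for relative accuracy in every cell.

**Definition 1.** A protocol *tracks the MLE* if, for every stream and every time $t\ge1$, with probability at least $1-\delta$ the coordinator holds a distribution $\tilde P$ with $e^{-\epsilon}\hat P_{u_t}\le\tilde P\le e^{\epsilon}\hat P_{u_t}$.

Unless stated otherwise, $\delta=1/4$. Our lower bounds for tracking use the guarantee at one cell only. They allow shared coins and messages of any length.

## 4 MLE Approximation on Arbitrary Streams

### 4.1 Strawman: Counters with Relative Error

Consider three binary variables with all pairwise interactions. Suppose that $000$ and $011$ have each been seen $M$ times, $101$ has been seen $i\ge1$ times, and $110$ has been seen $j\ge1$ times. The fit subtracts a common amount $z$ from these four cells and puts $z$ in each of the others, where
$$(M-z)^2(i-z)(j-z)=z^4 .$$
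If $i,j\ll\sqrt M$, the fitted counts $i-z$ and $j-z$ have a tiny product, while their difference is $i-j$. The coordinator must therefore know which of $i,j$ is larger. Counters with a fixed relative error cannot tell it this.

### 4.2 The Exponent of a Model

**Definition 2.** The *exponent* $\rho$ is the least $r\ge1$ such that
$$\operatorname{face}\{\ell\le1\}\subseteq\operatorname{span}\{\ell\le r\}\quad\text{for all nonnegative }\ell\in\mathcal L.\tag{2}$$

**Lemma 2.** *The exponent exists and is rational. There are $\ell\in\mathcal L$ with $\min\ell=0$ and a cell $y\in\operatorname{face}\{\ell\le1\}\setminus\operatorname{span}\{\ell<\rho\}$.*

*Proof.* For each triple $(S,U,y)$ with $y\in\operatorname{face}(S)\setminus\operatorname{span}(U)$, consider the rational linear program
$$\text{maximize } r\quad\text{subject to}\quad\ell\in\mathcal L,\quad\ell\ge0,\quad\ell\le1\text{ on }S,\quad\ell\ge r\text{ off }U.$$
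It is feasible with $\ell\equiv1$ and $r=1$. It is bounded, because $y\notin U$ and (1) gives $w'(y)\ell(y)\le|w|$.

If (2) fails for $\ell$ and $r$, then a program with $S=\{\ell\le1\}$ and $U=\{\ell\le r\}$ has value greater than $r$. Conversely, a solution of value greater than $r$ violates (2). Hence $\rho$ is the largest of these finitely many values, and an optimal solution gives $\ell$ and $y$.

If $\rho>1$, then $\min\ell=0$, since otherwise $(\ell-c)/(1-c)$ would be a better solution for small $c>0$. If $\rho=1$, take instead any $\ell\in\mathcal L$ whose two smallest values are $0$ and $1$, and a cell with $\ell(y)=1$. ∎

**Definition 3.** The *effective count* of $y$ in a table $u$ is
$$\kappa_y(u)=\max_{S:\;y\in\operatorname{span}(S)}\ \min_{x\in S}\hat u(x).$$

It is continuous and homogeneous in $u$. It satisfies $\hat u(y)\le\kappa_y(u)\le|u|$ and $y\notin\operatorname{span}\{\hat u>\kappa_y(u)\}$.

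**Lemma 3.** *(a) For all $u$ and $y$, we have $u(y)\le2K\,\kappa_y(u)^{1/\rho}|u|^{1-1/\rho}$.*

*(b) There are a cell $y$ and $c_0\in(0,1]$ such that, for every $s\in(0,1]$, some table $v$ has $|v|=1$, $\kappa_y(v)\le s$ and $v(y)\ge c_0s^{1/\rho}$.*

*Proof.* (a) By continuity and scaling, assume $u>0$ and $|u|=1$. Let $c=u(y)/(2K)<1$ and $S=\{\hat u\ge c\}$. If $y\notin\operatorname{face}(S)$, then $h=h_{S,y}\ge0$ gives the contradiction
$$u(y)\le\langle u,h\rangle=\langle\hat u,h\rangle\le Kc=u(y)/2.$$
So $y\in\operatorname{face}(S)$. Applying (2) to $\ell=\ln\hat u/\ln c$ gives $y\in\operatorname{span}\{\hat u\ge c^\rho\}$, that is, $\kappa_y(u)\ge c^\rho$.

(b) Take $\ell,y$ from Lemma 2. Take $w,w'$ from (1) for $S=\{\ell\le1\}$, scaled so that $w\le1$. Put $z=s^{1/\rho}$, $v_0(x)=z^{\ell(x)}$ and $v_1=v_0+z(w'-w)$. Then $v_1\ge0$, $\hat v_1=v_0$ and $v_1(y)\ge zw'(y)$. Every set spanning $y$ contains a cell with $\ell\ge\rho$, so $\kappa_y(v_1)\le s$. Since $1\le|v_1|\le N$, the table $v=v_1/|v_1|$ works. ∎

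### 4.3 Sensitivity of the Fitted Table

**Lemma 4.** *For $u>0$, let $I=\sum_x\hat u(x)a_xa_x^{\top}$. Then $\sigma_{xy}:=\partial\ln\hat u(x)/\partial u(y)$ equals $a_x^\top I^{-1}a_y$, and*
$$\text{(i) }\sum_x\hat u(x)|\sigma_{xy}|\le K,\qquad\text{(ii) }|\sigma_{xy}|\le\frac{K^2}{\kappa_y},\qquad\text{(iii) }\sigma_{yy}\ge\max\Big\{\frac1{K\kappa_y},\frac1{|u|}\Big\}.$$

*Proof.* The formula follows by implicit differentiation of $\sum_xe^{\langle\theta,a_x\rangle}a_x=Au$.

(i) Let $f(x)=\hat u(x)\sigma_{xy}$, so that $Af=a_y$. Consider the polyhedron of solutions of $Ag=a_y$ in which each $g(x)$ is zero or has the sign of $f(x)$. A nonzero recession direction $g$ would have $Ag=0$ and $\sum_xg(x)\sigma_{xy}>0$, which are incompatible. So the polyhedron is bounded. Its vertices are supported on linearly independent feature vectors, and $f$ is a convex combination of them. Hence $\|f\|_1\le K$.

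(ii) By (i) and symmetry, $|\sigma_{xz}|\le K/\hat u(z)$. Expand $a_y$ in independent vectors $a_z$ with $\hat u(z)\ge\kappa_y$.

(iii) By Cauchy–Schwarz, $h(y)^2\le\sigma_{yy}\sum_x\hat u(x)h(x)^2$ for every $h\in\mathcal L$. Apply this to $h\equiv1$, and to $h_{S,y}$ with $S=\{\hat u>\kappa_y\}$. ∎

We will integrate these bounds along segments. If a segment contains tables with zeros, we add a small constant to every cell and let it tend to zero, using Lemma 1. In particular, (i) gives
$$|\kappa_y(u)-\kappa_y(u')|\le K\|u-u'\|_1,\tag{3}$$
and (iii) gives
$$\frac{\partial\ln\hat P_u(y)}{\partial u(y)}\ge\max\Big\{0,\ \frac1{K\kappa_y(u)}-\frac1{|u|}\Big\}.\tag{4}$$

For $T>0$, the *$T$-box* of $u$ is the convex set of tables $u'$ with $|u'(y)-u(y)|\le\gamma(\kappa_y(u)+T)$ for all $y$.

**Lemma 5.** *For $u'$ in the $T$-box of $u$, each of $\hat u'(x)+T$ and $\kappa_x(u')+T$ is within a factor $2$ of its value at $u$.*

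*Proof.* By (i) and (ii),
$$\Big|\frac{\partial\ln(\hat u(x)+T)}{\partial u(y)}\Big|\le\min\Big\{\frac KT,\frac{K^2}{\kappa_y}\Big\}\le\frac{2K^2}{\kappa_y+T}.$$
Move from $u$ to $u'$ in unit time. While the conclusion holds, each $\ln(\hat u(x)+T)$ changes at rate at most $4NK^2\gamma=1/2$. So does each $\ln(\kappa_x+T)$, which is a maximum of minima of these. Since $1/2<\ln2$, the conclusion holds throughout. ∎

### 4.4 The Adaptive Algorithm

The algorithm sets the precision of each counter from the effective count. Let $B=\sqrt{k\ln(2N/\delta)}$ and $T=(4k+B/\epsilon)/\gamma$. The deterministic version uses $B=k$ and zero offsets.

**Algorithm 1: one phase of Adaptive.**

1. The coordinator collects the exact table $u^0$ and sets $\lambda_y=\kappa_y(u^0)+T$. It sends all sites the integers $\Delta_y=\lceil\lambda_y/(4T)\rceil$ and $G_y=\lfloor\gamma\lambda_y/(4k)\rfloor\ge1$.
2. For each $y$, each site draws an independent uniform offset $\xi\in\{0,\dots,\Delta_y-1\}$. On its $c$-th copy of $y$ in the phase, it sends a *tick* if $\Delta_y$ divides $c+\xi$, and an *alarm* if $G_y$ divides $c$.
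3. The coordinator answers with $\hat P_{\tilde u}$, where $\tilde u(y)=u^0(y)+\Delta_y\cdot(\text{number of ticks for }y)$.
4. A new phase starts when $k$ alarms have arrived for one cell.

**Lemma 6.** *Adaptive tracks the MLE. On every stream its number of messages is*
$$O\Big(k+\sum_{t=1}^m\phi_t\Big),\qquad\text{where }\phi_t=\frac{T}{T+\kappa_{y_t}(u_{t-1})}.$$

*Proof.* The phases do not depend on the coins. Fix a time, with true table $u$. The current phase contains fewer than $2kG_y\le\gamma\lambda_y/2$ copies of $y$. Also $|\tilde u(y)-u(y)|\le k\Delta_y\le\gamma\lambda_y/4$, because $\Delta_y\le\lambda_y/T$. Thus the segment from $u$ to $\tilde u$ lies in the $T$-box of $u^0$.

A site with $c$ copies contributes the error $\Delta_y\lfloor(c+\xi)/\Delta_y\rfloor-c$. This has mean zero and lies in an interval of length $\Delta_y$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\tilde u(y)-u(y)|\le B\Delta_y$ for all $y$. In the deterministic version this always holds.

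If $\lambda_y\le4T$, the count of $y$ is exact. Otherwise Lemma 5 gives $\kappa_y\ge\lambda_y/2-T\ge\lambda_y/4$ on the segment. By Lemma 4(ii), the two fitted tables agree in every cell within a factor
$$\exp\Big(\sum_y4K^2B\Delta_y/\lambda_y\Big)\le\exp(4NK^2B/T)\le e^{\epsilon/2}.$$
Normalizing costs at most another factor $e^{\epsilon/2}$.

A phase uses $O(k)+\sum_t1/\Delta_{y_t}$ messages, the sum being over its observations. By Lemma 5, $\phi_t\ge T/(2\lambda_{y_t})$, so $1/\Delta_{y_t}\le8\phi_t$. A completed phase contains at least $kG_y\ge\gamma\lambda_y/8$ copies of some $y$. These contribute at least $\gamma T/16\ge k/4$ to $\sum\phi_t$, which absorbs the $O(k)$ term. ∎

### 4.5 A Matching Lower Bound

Put $\beta=\gamma/16$ and $\epsilon_0=c_0\beta$. Let $\Lambda=\sqrt k/\epsilon$ for randomized protocols and $\Lambda=k/\epsilon$ for deterministic ones. Floors of tables are taken cell by cell.

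**Lemma 7.** *Suppose $k\le\epsilon_0\Lambda$. Let $0<s\le2\beta$, and take $y,v$ from Lemma 3(b). Let $g\ge1$ be an integer and $\tau=\beta g\Lambda/s$. A stream with table $\lfloor\tau v\rfloor$ has a random continuation to $\lfloor2\tau v\rfloor$ on which every tracking protocol sends $\Omega(\Lambda s^{1/\rho-1})$ messages in expectation.*

*Proof.* Let $R=\lfloor\tau v(y)/(gk)\rfloor$ and $\tau_i=\tau+igk/v(y)$. We have $\tau v(y)/(gk)\ge\epsilon_0\Lambda s^{1/\rho-1}/k\ge1$. It therefore suffices to force $k/8$ expected messages in each of $R$ rounds.

Round $i$, for $0\le i<R$, starts at $\lfloor\tau_iv\rfloor$. Call $g$ copies of $y$ a *batch*, and draw $Z\in\{0,1\}^k$ uniformly. In a first pass, the sites with $Z_j=1$ receive one batch each, in order. Then the remaining sites receive one each. Finally the other cells are filled up to $\lfloor\tau_{i+1}v\rfloor$. After the last round, fill up to $\lfloor2\tau v\rfloor$.

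While the batches arrive, (3) gives
$$\kappa_y\le2\tau s+K(N+gk)\le4KN\beta g\Lambda.$$
Also $u(y)\ge1$, and $|u|\ge\tau-N\ge\tau/2$ because $\tau\ge k/s\ge2N$. By (4), each batch raises $\ln\hat P(y)$ by at least $(2\gamma-2s)/(\beta\Lambda)\ge16/\Lambda$. So the numbers of batches for which a given answer is valid lie in an interval of length $\epsilon\Lambda/8$.

Condition on the coins and on the past. Call a site *quiet* if, from its state at the start of the round, it would process a batch silently when no message reaches it. Any other site that gets a batch takes part in a message.

A deterministic protocol has fewer than $k/2$ quiet sites. Otherwise, feeding only those sites would leave its answer unchanged over more than $k/8=\epsilon\Lambda/8$ batches. Hence the round costs at least $k/2$ messages.

For a randomized protocol, let $\pi$ be the conditional probability that its answer after the first pass is valid. We show that the conditional expected cost is at least $(2\pi-1)k/4$. If fewer than $k/2$ sites are quiet, that cost is at least $k/4$.

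Otherwise let $Q(Z)$ be the set of quiet sites that take part in no message during the first pass. By induction on time, changing the bits in $Q(Z)$ changes no message, and so does not change $Q(Z)$. This partitions $\{0,1\}^k$ into subcubes on which the answer is constant.

On a subcube of dimension at least $k/4$, each value of $\sum_jZ_j$ has probability at most $\min\{1/2,2/\sqrt k\}$. An interval of length $\sqrt k/8$ contains at most $\max\{1,\sqrt k/4\}$ integers. The answer is thus valid on at most half of such a subcube. Consequently $|Q(Z)|<k/4$ with probability at least $2\pi-1$, and then more than $k/4$ messages are sent.

Since $\mathbb E\pi\ge3/4$, the round costs at least $k/8$ in expectation. ∎

**Theorem 1.** *Fix a log-linear model with exponent $\rho$. Let $\epsilon\le\epsilon_0$ and $m\ge\Lambda$, and in the randomized case let $k\le1/\epsilon^2$. The optimal worst-case number of messages for tracking the MLE over $m$ observations is*
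$$\Theta\big(\Lambda\log(2m/\Lambda)\big)\quad\text{if }\rho=1,\qquad\qquad\Theta\big(\Lambda^{1/\rho}\,m^{1-1/\rho}\big)\quad\text{if }\rho>1.$$
*Adaptive attains it with messages of $O(\log m)$ bits.*

*Proof.* We have $T=\Theta(\Lambda)$. By Lemma 3(a), an observation of a cell already seen $i\ge1$ times has effective count $\Omega(i^\rho/m^{\rho-1})$. By Lemma 6, the cost is
$$O\Big(k+\sum_{i=1}^m\min\{1,\Lambda m^{\rho-1}/i^\rho\}\Big),$$
which gives both upper bounds.

For the lower bounds we need $k\le\epsilon_0\Lambda$. This is automatic in the deterministic case. In the randomized case, feed only $\min\{k,\lfloor(\epsilon_0/\epsilon)^2\rfloor\}$ sites, which reduces $\Lambda$ by at most a constant factor.

If $\rho>1$, apply Lemma 7 with $g=1$ and $s=2\beta\Lambda/m$, so that $2\tau=m$. If $\rho=1$, take $s=2\beta$, so that $2\tau=g\Lambda$. Then concatenate the continuations for all powers of two $g\le m/\Lambda$. ∎

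## 5 MLE Approximation on Independent Observations

Now the observations are i.i.d. from an unknown source $p$. The site receiving each one is arbitrary but fixed in advance. Protocols must still satisfy Definition 1 on every stream, and we measure their expected cost.

### 5.1 Sources in the Model

**Theorem 2.** *Uniformly over $p\in\mathcal M$, Adaptive sends $O(T\log(2+m/T))$ messages in expectation.*

*Proof.* The table $tp$ is its own fit, so $\kappa_x(tp)\ge tp(x)$. Fix $y$ with $p(y)>0$ and put $T'=tp(y)/3$. By Chebyshev's inequality, $u_t$ lies outside the $T'$-box of $tp$ with probability at most $N/(\gamma^2T')$. Inside that box, Lemma 5 gives $\kappa_y(u_t)\ge T'$. Hence
$$\mathbb E\frac{T}{T+\kappa_y(u_t)}=O\Big(\frac{T}{tp(y)}\Big).$$
Weighting by $p(y)$ gives $\mathbb E\phi_{t+1}=O(\min\{1,T/t\})$. Now apply Lemma 6. ∎

### 5.2 The Drift Algorithm

For the rest of this section $p$ is arbitrary, $m\ge3$ is known, and constants may also depend on $k$ and $\epsilon$. They do not depend on $p$. Write $L=\ln m$ and
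$$\Phi=\sum_{t=0}^{m-1}\sum_yp(y)\,\mathbb E\big(1+\kappa_y(u_t)\big)^{-2}.$$

Scaling a table does not change its MLE, so a site can stay silent while its new data resembles the old. Choose a small constant $\eta>0$, and then a large constant $C\ge3$.

**Algorithm 2: one phase of Drift.** The coordinator collects and announces the exact table $u^0$, and answers $\hat P_{u^0}$ throughout the phase. A cell $x$ is *heavy* if $\kappa_x(u^0)\ge CL$, and *light* otherwise. Let $t_0=|u^0|$, and let $\tau$ be the total of $u^0$ over light cells. A site whose observations in this phase form the table $w$ starts a new phase as soon as

1. $w$ contains a light cell, or
2. $|w|>\eta t_0/(\tau+1)$, or
3. $\big|w(x)-|w|u^0(x)/t_0\big|>\eta\,\kappa_x(u^0)$ for some heavy $x$.

**Lemma 8.** *Drift is deterministic and tracks the MLE. Its expected cost is $O((1+\Phi)L^2)$.*

*Proof.* *Accuracy.* Let $d$ be the restriction of $u^0$ to the heavy cells. During a phase the table is $u^0+\zeta d+e$, where $0\le\zeta\le k\eta/(\tau+1)$. The vector $e$ is supported on heavy cells and has $|e(x)|\le k\eta\kappa_x(u^0)$. For $r\in[0,1]$ put
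$$v_r=u^0+r(\zeta d+e)=(1+r\zeta)u^0+r\big(e-\zeta(u^0-d)\big).$$
If $k\eta\le\gamma$, then $v_r/(1+r\zeta)$ is in the $1$-box of $u^0$. Let $S=\{\hat u^0\ge CL\}$, so that $\operatorname{span}(S)$ is the set of heavy cells. Lemma 5 gives
$$\hat v_r\ge\hat u^0/3\text{ on }S,\qquad\kappa_x(v_r)\ge\kappa_x(u^0)/3\text{ for heavy }x,\qquad1+\kappa_x(v_r)\le4(1+\kappa_x(u^0))\text{ for all }x.\tag{5}$$

Because $Au^0=A\hat u^0$, the vector $Ad-\sum_{x\in S}\hat u^0(x)a_x$ has norm $O(\tau+CL)$. It lies in the linear span of the $a_x$, $x\in S$, so it equals $\sum_{x\in S}c_xa_x$ with $\|c\|_1=O(\tau+CL)$. At $v_r$, Lemma 4 and (5) give, for every cell $z$,
$$\Big|\sum_xd(x)\sigma_{zx}\Big|=\Big|\sum_{x\in S}(\hat u^0(x)+c_x)\sigma_{zx}\Big|\le3K+\frac{3K\|c\|_1}{CL}=O(\tau+1),$$
and $|\sum_xe(x)\sigma_{zx}|\le3NK^2k\eta$. So $\ln\hat v_r(z)$ changes at rate $O(k\eta)$, with a constant independent of $C$. Choose $\eta$ to make this rate at most $\epsilon/2$.

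*Cost.* Each phase costs $O(1)$ messages. For $t\ge1$ put
$$\mu_t=L/t+L^2\sum_xp(x)(1+\kappa_x(u_t))^{-2}.$$
Consider a phase that starts at $t_0\ge1$ and has $\nu$ observations. Rule 2 gives $\nu\le2t_0$. By (5), $\mu_t=\Omega(\mu_{t_0})$ for $t_0\le t<t_0+\nu$. The light cells have total probability $O(\mu_{t_0})$. Hence observation $t+1$ triggers rule 1 with conditional probability $O(\mu_t)$.

By Bernstein's inequality and a union bound, the following holds with probability at least $1-1/m$. Among any $j$ consecutive observations, of one site or of the whole stream, each cell $x$ occurs $jp(x)\pm O(\sqrt{jp(x)L}+L)$ times. The complementary event contributes $O(1)$ to the expected cost.

On this event $\tau+1=O(t_0\mu_{t_0})$, so rule 2 implies $\nu\mu_{t_0}=\Omega(1)$. Rule 3 implies $\eta\kappa_x(u^0)=O(\sqrt{\nu p(x)L}+L)$. For large $C$ this gives $\kappa_x(u^0)^2=O(\nu p(x)L)$, and again $\nu\mu_{t_0}=\Omega(1)$.

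The expected number of phases is therefore $O(1+\sum_{t=1}^{m-1}\mathbb E\mu_t)=O((1+\Phi)L^2)$. ∎

### 5.3 A Lower Bound for Every Source

Let $V(y,s)=p(y)\sum_{t=0}^{m-1}\mathbb P[\kappa_y(u_t)\le s]$. Summing over powers of two $1\le s\le2m$, we have
$$\Phi\le4\sum_y\sum_sV(y,s)/s^2.\tag{6}$$

**Lemma 9.** *Let $\epsilon\le\epsilon_0$. For every cell $y$ and integer $s\ge1$, every tracking protocol has expected cost at least $V(y,s)/(64s^2)-O(1)$.*

*Proof.* Assume $p(y)>0$. For the analysis, continue the stream forever and place the observations at the points of a rate-one Poisson process. The counts of different cells are then independent processes. Cut time into blocks by a grid of spacing $16s^2/p(y)$ with a uniformly random offset. The expected number of grid points at which $|u|<m$ and $\kappa_y(u)\le s$ is $V(y,s)/(16s^2)$.

Call a block *eligible* if it starts with $u(y)\ge4K^2s$ and $|u|<m$. In expectation, all but $O(1)$ of those grid points end an eligible block. Say that a block *moves* if $\ln\hat P(y)$ differs by more than $2\epsilon$ between its ends.

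Condition on everything before an eligible block, and on the counts in it of all cells other than $y$. The number $i$ of copies of $y$ in the block is Poisson with mean $16s^2$, so each value has probability at most $1/(4s)$. By (4), the final value $f(i)$ of $\ln\hat P(y)$ is nondecreasing in $i$. Let $G$ be the set of $i$ for which the block does not move.

Suppose some $i_0\in G$ gives a final table with $\kappa_y\le s$. By (3), $\kappa_y\le2Ks$ whenever $|i-i_0|\le s$. There $f$ has slope at least $1/(4K^2s)$, by (4). As $4\epsilon<1/(4K^2)$, we get $G\subseteq(i_0-s,i_0+s)$. So the block moves with probability at least $1/2$. If there is no such $i_0$, the block moves whenever it ends with $\kappa_y\le s$.

In both cases, the probability of moving is at least half the probability of ending with $\kappa_y\le s$. Hence at least $V(y,s)/(32s^2)-O(1)$ eligible blocks move, in expectation. At most one extends past observation $m$. For each of the others, the answers at both ends are valid with probability at least $1/2$ over the coins, and this requires a message during the block. ∎

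**Theorem 3.** *Fix a model, $k$, and $\epsilon\le\epsilon_0$. For a source $p$, let $\mathrm{OPT}$ be the least expected cost of a tracking protocol, which may be designed for $p$. Then*
$$\Omega(\Phi/\log m)-O(1)\le\mathrm{OPT}\le O((1+\Phi)\log^2m),$$
*and Drift has expected cost $O((1+\mathrm{OPT})\log^3m)$. Moreover, $\Phi=O(m^{(1-1/\rho)/2})$ for every $p$.*

*Proof.* The first two claims follow from (6) and Lemmas 8 and 9. For the last, we first show that for $s,t\ge1$ and $p(y)>0$,
$$\mathbb P[\kappa_y(u_t)\le s]=O\big(s/\sqrt{tp(y)}\big).\tag{7}$$
If $\kappa_y(u_t)\le s$, then $h=h_{S,y}$ with $S=\{\hat u_t>s\}$ satisfies $|\sum_{i\le t}h(y_i)|=|\langle\hat u_t,h\rangle|\le Ks$. There are finitely many such functions, so it suffices to bound this event for a fixed $h$.

If $\mathbb P[h\ne1]<1/(4K)$, then $\mathbb Eh\ge1/2$, and Chebyshev's inequality gives the bound $O(s/t)$. Otherwise every value of $h$ has probability at most $1-q$, where $q=p(y)/(4K)$. For i.i.d. terms with this property and a fixed finite range, the Kolmogorov–Rogozin inequality [19] says that a sum of $t$ terms falls in a given unit interval with probability $O(1/\sqrt{tq})$. This proves (7).

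Let $\tau_s=2Ks^{1/\rho}m^{1-1/\rho}$. By Lemma 3(a), $\kappa_y(u_t)\le s$ implies $u_t(y)\le\tau_s$. Once $tp(y)\ge2\tau_s$, this has probability at most $e^{-tp(y)/8}$. Using (7) for earlier times gives $V(y,s)=O(s\sqrt{\tau_s})$. The sum in (6) is then geometric, and is $O(m^{(1-1/\rho)/2})$. ∎

## 6 Special Cases and Extensions

### 6.1 Hierarchical Models and Markov Random Fields

A *hierarchical model* on $X_1,\dots,X_n$ is given by sets of variables, called generators, that cover all the variables. Its space $\mathcal L$ consists of sums of functions that each depend on one generator. For a Markov random field, the generators are the cliques of a graph. A model is *decomposable* if it is the Markov random field of a chordal graph.

**Lemma 10.** *Suppose a hierarchical model is not decomposable, and each variable takes at least $J\ge2$ values. Then there is a facial set $F=F^+\sqcup F^-$ with $|F^+|=|F^-|=q\ge2J$ on which the only linear relation, up to scale, is $\sum_{F^+}a_x=\sum_{F^-}a_x$.*

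*Proof.* Join two variables if some generator contains both. After relabeling, $W=\{X_1,\dots,X_w\}$ is either a minimal clique contained in no generator, with $w\ge3$, or a chordless cycle, with $w\ge4$.

Define $F$ by the following constraints. All variables outside $W$ are $0$. The pair $(X_1,X_2)$ is $(i,i)$ or $(i,i+1\bmod J)$ for some $0\le i<J$. The variables $X_3,\dots,X_w$ lie in $\{0,1\}$. In the cycle case, consecutive ones among $X_3,\dots,X_w$ are also equal. Each constraint lies within a generator, so the number of violated constraints is a nonnegative member of $\mathcal L$. Hence $F$ is facial.

A linear relation is a function on $F$ whose marginals on all generators vanish. In the clique case, this says that it sums to zero along every line in each coordinate of $W$. Every such line that meets $F$ contains exactly two of its cells. These pairs are the edges of the product of a $2J$-cycle and a cube, which is connected, regular and bipartite. So the relation must alternate in sign, and $q=J2^{w-2}$.

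In the cycle case, identify $X_3,\dots,X_w$. Each pair of the three remaining variables is seen by a generator, and no generator sees all three. This is the previous case with $w=3$. ∎

**Theorem 4.** *Consider a hierarchical model in which each variable takes at least $J\ge2$ values. Fix $k$ and $\epsilon\le\epsilon_0$.*

*(a) If the model is decomposable, then $\rho=1$ and tracking costs $\Theta(\log m)$ messages.*

*(b) Otherwise $\rho\ge J$, and tracking costs $\Omega(m^{1-1/J})$ messages. For each large $m$, there is also an i.i.d. source that forces $\Omega(m^{(1-1/J)/2})$ expected messages.*

*Proof.* (a) For $u>0$, the fitted count $\hat u(y)$ is a product of at most $n$ clique marginals of $u$, divided by a product of separator marginals [12]. Each clique marginal is at least $u(y)$, so $\sigma_{yy}\le n/u(y)$. Lemma 4(iii) and continuity give $u(y)\le nK\kappa_y(u)$ for all tables. Letting $s\to0$ in Lemma 3(b) shows that $\rho=1$.

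(b) Take $F$ from Lemma 10 and distinct $y,y'\in F^+$. Define $\ell$ to be $1$ on $F^-$, $q/2$ at $y$ and $y'$, and $0$ on the rest of $F^+$. This respects the only relation on $F$, so it extends to a member of $\mathcal L$. Adding a large multiple of the number of violated constraints makes $\ell\ge q/2$ off $F$. Now $y\in\operatorname{face}(F^-)$ by (1), while $y\notin\operatorname{span}(F\setminus\{y,y'\})$. Hence $\rho\ge q/2\ge J$. Theorem 1 gives the worst-case costs in (a) and (b).

For the i.i.d. bound, let $\tau=cm^{1-2/q}$ for a small constant $c$. Put $p(y)=p(y')=\tau/m$, and spread the remaining mass evenly over the rest of $F^+$. For $m/2\le t<m$, consider the event that
$$1\le u_t(y)=u_t(y')\le2\tau,\qquad u_t(x)\ge m/(4q)\ \text{ for the other }x\in F^+.$$
The sum $u_t(y)+u_t(y')$ is even with probability at least $1/2$. Given an even sum of at most $4\tau$, a tie has probability $\Omega(1/\sqrt\tau)$. The inequalities fail with probability $e^{-\Omega(\tau)}$. So the event has probability $\Omega(1/\sqrt\tau)$.

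On this event, the fit equals $u_t-z$ on $F^+$ and $z$ on $F^-$, for some $0<z<2\tau$, and it vanishes off $F$. Its products over $F^+$ and $F^-$ are equal. For small $c$, therefore,
$$\hat u_t(y)^2=\hat u_t(y')^2\le(2\tau)^q(8q/m)^{q-2}\le1,$$
and so $\kappa_y(u_t)\le1$. Thus $V(y,1)=\Omega(\sqrt\tau)$, and Lemma 9 applies. ∎

### 6.2 The Binary Four-Cycle

The smallest non-chordal graph shows that the gap in Theorem 4 is sharp.

**Theorem 5.** *The binary Markov random field on a four-cycle has $\rho=2$. Under the hypotheses of Theorem 1, its randomized cost is $\Theta(k^{1/4}\sqrt{m/\epsilon})$. For fixed $k$ and $\epsilon\le\epsilon_0$, its cost on the worst i.i.d. source is between $\Omega(m^{1/4})$ and $O(m^{1/4}\log^2m)$.*

*Proof.* By Theorems 1, 3 and 4, it suffices to show that $\rho\le2$.

View the cell $x$ as an edge of $K_{4,4}$ between the row $(x_1,x_3)$ and the column $(x_2,x_4)$. A function is in $\mathcal L$ exactly when its multilinear expansion has no monomial containing $x_1x_3$ or $x_2x_4$. Equivalently, its alternating sum over every row and every column vanishes.

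Direct even cells from row to column, and odd cells the other way. Then $\mathcal L$ is the space of circulations. The digraph has four layers $Y_0,\dots,Y_3$ of two vertices each, with all four arcs from $Y_i$ to $Y_{i+1\bmod4}$. The rows are $Y_0\cup Y_2$.

Suppose that $\ell\ge0$ is a circulation and $y\in\operatorname{face}\{\ell\le1\}\setminus\operatorname{span}\{\ell\le2\}$. Then $y$ lies on an undirected cycle $Z$ of arcs with flow above $2$, but on no directed cycle of arcs with flow above $1$. Let $W$ be the set reachable from the head of $y$ along arcs with flow above $1$. Add to $W$ all components of its complement except the one containing the tail of $y$. Now both sides of the cut are connected, $y$ enters $W$, and every arc leaving $W$ carries at most $1$.

At least two arcs of $Z$ cross the cut, and they must enter $W$. The inflow thus exceeds $4$, so at least five arcs leave $W$. Equally many arcs enter, since the digraph is Eulerian. A cut of $K_{4,4}$ with connected sides has at least ten edges only if one side consists of three rows and one column. Rotating the layers, assume that $W$ contains all rows except $a\in Y_0$, and exactly one column $b$. Let $a',b'$ be the other vertices in their layers.

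If $b\in Y_1$, the leaving arcs are $a'\to b'$ and the four from $Y_2$ to $Y_3$. At most $2$ units pass through each vertex of $Y_2\cup Y_3$, so $Z$ is the four-cycle on $Y_0\cup Y_1$. But that cycle contains $a'\to b'$, a contradiction.

If $b\in Y_3$, the leaving arcs are $b\to a$, the two out of $a'$, and the two into $b'$. At most $2$ units pass through each of $a'$ and $b'$, so $Z$ avoids them. The arcs into $a$ carry at most $1$ and $2$, so at most one arc at $a$ carries more than $2$. Hence $Z$ avoids $a$, and symmetrically $b$. So $Z$ is the four-cycle on $Y_1\cup Y_2$. It brings more than $8$ units into $W$, while at most $5$ leave, again a contradiction. ∎

### 6.3 Classification

Here the model grows with $m$, and all constants are absolute. Following [1], a classifier with error $\epsilon$ must return a value of the target variable whose conditional MLE probability, given the evidence, is at least $1-\epsilon$ times the largest. When counting bits, we take messages to be self-delimiting.

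**Theorem 6.** *Let $r\ge2$, $m\ge12$, $b\ge5r+3\log_2m$ and $\epsilon<2/3$. Consider the binary Markov random field (Ising model) on $K_{r,2b}$. Suppose a protocol answers each classification query at each time correctly with probability at least $3/4$. Then it needs $\Omega(m)$ messages and $\Omega(rm)$ bits in the worst case, even with one site.*

*Proof.* Write a cell as $(s,y,z)$, where $s\in\{0,1\}^r$ lies on one side of the graph and $y,z\in\{0,1\}^b$ on the other. The stream consists of blocks
$$(\mathbf1,\mathbf1,\mathbf0),\quad(\mathbf0,\mathbf0,\mathbf1),\quad(s,\mathbf0,\mathbf0),\quad(\bar s,\mathbf0,\mathbf0).$$
Each block has a fresh $s$, uniform subject to $s_r=1-s_1$, and $\bar s$ is its complement. After the third observation of each block except the first, we ask for each of the first $r$ variables given the evidence $y=z=\mathbf0$. We claim that the only valid answers are the bits of $s$.

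Let $F$ consist of the cells in which $y\ne\mathbf0$ forces $s=\mathbf1$, and $z\ne\mathbf0$ forces $s=\mathbf0$. It is defined by constraints on edges, so it is facial, and it contains the data. On $F$, every member of $\mathcal L$ is an affine function of the coordinates.

Any two complementary vectors have the same sum. By (1), one complete block therefore puts every $(s',\mathbf0,\mathbf0)$ in the face generated by the data. The same argument, applied to $(\mathbf1,\mathbf1,\mathbf0)$ and $(\mathbf1,\mathbf0,\mathbf0)$, adds every $(\mathbf1,y,\mathbf0)$. Likewise it adds every $(\mathbf0,\mathbf0,z)$. So $\hat u$ has support $F$, and $\ln\hat u$ is affine there.

Let $M$ be the fitted mass of the evidence. Given the evidence, the first $r$ variables are independent, with means $q_1,\dots,q_r$. Matching fitted and observed single-variable counts gives
$$M(q_i-q_j)=s_i-s_j.$$
So $M\ge1$, and the $q_i$ take two values, the larger exactly where $s_i=1$.

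Let $\omega_j$ be the factor by which setting $y_j=1$ multiplies $\hat u$. The fitted mass of the cells whose first $r$ coordinates are all $1$ is $M\prod_iq_i\prod_j(1+\omega_j)\le|u|$. A fraction $\omega_j/(1+\omega_j)$ of it has $y_j=1$, and the observed count of $y_j=1$ is at least $|u|/4$. Hence $1+\omega_j\ge4/3$, and
$$\prod_iq_i\le m(3/4)^b\le4^{-r}.$$
The smaller value of the $q_i$ is thus at most $1/4$. The symmetric argument with $z$ shows that the larger is at least $3/4$. This proves the claim.

The bit $s_1$ changes between consecutive queries with probability $1/2$, and both answers are correct with probability at least $1/2$. This forces $\Omega(m)$ messages.

Let $\Pi$ be the string sent by the site between consecutive queries. Given the coins and the earlier blocks, $\Pi$ determines the new answers. By Fano's inequality, its entropy is at least $(r-1)(1-H(1/4))$, where $H$ is binary entropy. A random string of expected length $l$ has entropy at most $l+(l+1)H(1/(l+1))=O(l+\sqrt l)$. So $l=\Omega(r)$ for each block. ∎

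Taking $b=8r$ gives $n=17r$ variables and a cost of $\Omega(nm)$ bits for $12\le m\le2^{n/17}$. Taking $r=2$ gives a graph on $O(\log m)$ vertices that needs $\Omega(m)$ messages. Adding one edge, between the two vertices of the small side, turns it into a Bayesian network of in-degree two. For that larger model, and fixed $k$ and $\epsilon$, [1] needs only polylogarithmically many messages.

## 7 Conclusion

For a fixed log-linear model and small error, one rational exponent determines the worst-case cost of tracking the MLE. Among hierarchical models, the cost is logarithmic exactly for the decomposable ones, which are already Bayesian networks. Every log-linear model regains logarithmic expected cost on i.i.d. data drawn from the model itself.

Three questions remain open: (1) the dependence on the number of variables, since our constants can be exponential in it; (2) the exact exponents of graphs beyond the four-cycle; and (3) the logarithmic factors and the dependence on $k$ and $\epsilon$ in Theorem 3.
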